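# Signed Averages of Smoothed Composite Quantile Estimators Attain the Message Passing Risk under Gaussian Design with Missing Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of covariates is proportional to the sample size, convex M-estimators can be strictly less accurate than Bayes approximate message passing (AMP). We show that this gap closes when convex estimators are averaged with weights of either sign. The covariates are Gaussian, the errors have an arbitrary nondegenerate law, and responses are missing at random through finitely many linear indices. We treat unpenalized fits with more complete cases than covariates. We also treat strongly convex penalties at any aspect ratio, for isotropic covariates, i.i.d. coefficients of finite variance, and missingness driven by finitely many covariates. In both settings, the infimum of the limiting risk over finite signed averages of smoothed composite quantile estimators equals the Bayes AMP risk. Other convex losses with smooth, bounded, strictly increasing scores cannot lower it. Data-driven weights reach this value, without knowledge of the underlying laws, as the sample size and then the number of fits tend to infinity. In the unpenalized setting with Student or Cauchy errors, the value is minimax and nonnegative weights cannot approach it. The proof continues the limiting covariance kernel of convex estimators analytically beyond the convex region.

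**Keywords:** Analytic continuation; approximate message passing; composite quantile regression; missing at random; model averaging

## 1 Introduction

Incomplete responses and heavy-tailed errors often occur together in regression studies. Tang, Tang, Zhao & Zhu (2018) addressed both by adapting two ways of pooling quantile information to responses missing at random. Composite quantile regression (CQR; Zou & Yuan, 2008) minimizes a weighted sum of check losses. The weighted quantile average estimator (Zhao & Xiao, 2014) solves several convex problems separately and combines their solutions, with weights that sum to one but may be negative.

Proposition 2 of Tang et al., taken from Zhao & Xiao, compares the two in fixed dimension. Under regularity conditions, averaging approaches the Fisher information bound, whereas convex CQR needs a log-concave error density to match it. See Feng et al. (2024) for the best convex loss in fixed dimension, and Müller & Schick (2017) for the efficiency of complete-case analysis. The success of averaging rests on asymptotic linearity, under which averaging estimators is the same as averaging score functions.

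That equivalence fails when dimension is proportional to sample size. Much is known about a single convex estimator in this regime. Bean et al. (2013) found the optimal loss for log-concave errors, and Donoho & Montanari (2016) described M-estimators through AMP. The natural benchmark is the risk of Bayes AMP, an iterative algorithm built from the true laws of the errors and coefficients. Under regularity conditions, it is optimal among first-order methods (Celentano, Montanari & Wu, 2020), and among all estimators when its fixed point is unique (Barbier et al., 2019). Celentano & Montanari (2022) proved that convexly penalized least squares falls short of this benchmark when a Gaussian smoothing of the coefficient law is not log-concave.

Limiting risks of given averages were obtained by Zhou, Claeskens & Bradic (2020), who compared composite and averaged quantile estimators, and by Loureiro et al. (2022) and Koriyama et al. (2024). To our knowledge, the best risk attainable by signed averaging has not been determined.

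Here we determine it for Gaussian designs, convex losses with smooth, bounded, strictly increasing scores, and zero or strongly convex penalties. It is exactly the Bayes AMP risk, and smoothed CQR fits suffice to approach it. No density or moment of the errors is needed. The benchmark itself is known, and our lower bound follows the reasoning used for first-order methods. The main contribution is attainability: finitely many convex programs, solved independently and combined linearly, come arbitrarily close to Bayes AMP.

Section 2 gives the assumptions and main results, Section 3 the choice of weights, and Section 4 the limitations. Proofs are in the Supporting Information.

## 2 Methodology

### 2.1 Preliminaries

Consider

$$y_i=x_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $x_i\in\mathbb R^d$ is always observed and $y_i$ is observed when $\delta_i=1$. The following assumptions hold throughout.

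**A1.** The triples $(x_i,\varepsilon_i,\delta_i)$ are i.i.d. The error is independent of $x_i$ and has a fixed law that is not a point mass. Also $\Pr(\delta_i=1\mid x_i,\varepsilon_i)=p(x_i)$.

**A2.** $x_i\sim\mathcal N(0,\Sigma/d)$ with $\Sigma$ positive definite, and $p(x)=\pi(\sqrt d\,\Gamma^Tx)$ with $\Gamma^T\Sigma\Gamma=I_q$. The integer $q$ and the measurable function $\pi$ are fixed, and $\bar p=Ep(x_i)>0$.

**A3.** $d/(n\bar p)\to\kappa\in(0,\infty)$, and one of two cases holds.

- *Case U (unpenalized).* $\kappa<1$, and $\Sigma,\Gamma,\beta^*$ are arbitrary and nonrandom.
- *Case P (penalized).* $\Sigma=I_d$, and $\Gamma$ consists of the first $q$ coordinate vectors. The coordinates of $\beta^*$ are i.i.d. copies of a fixed nondegenerate $B$ with $EB^2<\infty$, independent of the triples in A1.

We measure accuracy by $L(\beta)=(\beta-\beta^*)^T\Sigma(\beta-\beta^*)/d$.

Let $Z$ be an independent standard normal variable. Write $f_v$ for the density of $\varepsilon+\sqrt vZ$ and $I(v)=\int f_v'^2/f_v$ for its Fisher information, which lies in $(0,1/v]$. Put

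$$T(v)=\frac{\kappa}{I(v)},\qquad 
V(t)=\begin{cases}t&\text{in case U},\\ E\operatorname{Var}(B\mid B+\sqrt tZ)&\text{in case P}.\end{cases}$$

The risk of Bayes AMP follows the recursion $v\mapsto V(T(v))$. Started from a large value, the recursion converges to

$$v_*=\sup\{v>0:V(T(v))\ge v\},\qquad \sup\emptyset=0.\tag{2.2}$$

We take (2.2) as the definition of the benchmark. It is finite, as shown in the proof of Lemma 5. If $v_*>0$, we write $t_*=T(v_*)$, so that $V(t_*)=v_*$. In case U, a positive $v_*$ is the largest solution of $vI(v)=\kappa$.

### 2.2 Convex programs and their averages

A *program* is a complete-case objective

$$\mathcal S(b,\beta)=\sum_{i=1}^n\delta_i\sum_{k=1}^K\rho_k(y_i-x_i^T\beta-b_k)+\sum_{j=1}^d\mathscr P(\beta_j).\tag{2.3}$$

Each score $\psi_k=\rho_k'$ is bounded, takes both signs, and has a bounded, continuous, positive derivative. In case U, $\mathscr P=0$. In case P, $\mathscr P:\mathbb R\to\mathbb R$ is strongly convex and may be nondifferentiable. The estimator is the $\beta$-component of the minimizer, which exists and is unique with probability tending to one.

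Smoothed CQR (see Moon & Zhou, 2022) is the choice

$$\rho_k(u)=\omega_k\,E\rho_{\tau_k}(u+hZ),\qquad \rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\},\tag{2.4}$$

with $\omega_k,h>0$ and $\tau_k\in(0,1)$. The *dictionary* consists of these programs with rational $\omega_k,\tau_k,h$. In case P we further require $\mathscr P'$ to be continuous and piecewise linear, with finitely many pieces and rational knots and coefficients. The dictionary is countable and depends on no unknown quantity.

Given estimators $\hat\beta_1,\dots,\hat\beta_J$ from $J$ programs, a *signed average* is

$$\hat\beta(\varpi)=\sum_{j=1}^J\varpi_j\hat\beta_j,\qquad \varpi\in\mathbb R^J,\quad \mathbf 1^T\varpi=1.$$

### 2.3 Asymptotic properties

**THEOREM 1.** *Assume A1–A3.*

*(a) For any fixed programs $1,\dots,J$, the matrix with entries $(\hat\beta_j-\beta^*)^T\Sigma(\hat\beta_l-\beta^*)/d$ converges in probability to a nonrandom matrix $R\succeq v_*\mathbf 1\mathbf 1^T$. Hence every signed average with possibly data-dependent weights $\hat\varpi=O_p(1)$ satisfies $L(\hat\beta(\hat\varpi))\ge v_*-o_p(1)$.*

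*(b) For every $\zeta>0$, there are finitely many dictionary programs and nonrandom real weights summing to one such that $L(\hat\beta(\varpi))$ converges in probability to a constant smaller than $v_*+\zeta$.*

Part (b) is an extrapolation result. The limiting inner product of two convex estimators solves a scalar fixed-point equation. That equation remains meaningful for nonconvex losses and penalties as long as a stability inequality holds. We construct an analytic path, stable throughout, from the convex region to a point whose risk is close to $v_*$. Along the path, the solutions are the inner products of an analytic curve in a Hilbert space. The endpoint of such a curve lies in the closed affine hull of any initial arc. No nonconvex estimator is ever computed or analyzed.

The next result shows that negative weights are needed. The role of log-concavity is the same as in Celentano & Montanari (2022).

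**PROPOSITION 1.** *Assume A1–A3 and $v_*>0$. Suppose that $\varepsilon+\sqrt{v_*}Z$ in case U, or $B+\sqrt{t_*}Z$ in case P, does not have a log-concave density. Then there is $c>0$ such that $\varpi^TR\varpi\ge v_*+c$ for all finite collections of programs and all nonnegative weights summing to one.*

The following extends a consequence of Barbier et al. (2019) to heavy tails.

**PROPOSITION 2.** *Assume A1–A3 in case U. Suppose that the errors have a continuous density $f$ with finite Fisher information, that $f(u)\ge e^{-C(1+u^2)}$ for some $C$, and that $vI(v)=\kappa$ has only one solution. Then no sequence of estimators satisfies $\inf_{\beta^*}\Pr\{L(\hat\beta)\le r\}\to1$ for any $r<v_*$. This includes estimators that use the incomplete cases and know $f$, $\Sigma$ and $p$.*

**COROLLARY 1.** *Assume A1–A3 in case U, with Student errors of any degrees of freedom, including Cauchy errors. For every $\kappa\in(0,1)$, signed averages of smoothed CQR estimators approach the minimax value $v_*$ of Proposition 2, uniformly in $\beta^*$. Single programs and nonnegative averages stay bounded away from it.*

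**REMARK 1.** In case U with finite Fisher information $\mathscr I_f$, we have $v_*/\kappa=1/I(v_*)\to1/\mathscr I_f$ as $\kappa\to0$. This recovers the fixed-dimensional benchmark of Zhao & Xiao (2014).

## 3 Computational issues

The programs and weights in Theorem 1(b) depend on the unknown laws, but they can be selected from the data. Fix an enumeration of the dictionary and an integer $J$.

I. Set aside $2m$ complete cases, where $m=\lfloor\sqrt n\rfloor$.

II. Fit the first $J$ dictionary programs to the other complete cases.

III. With $e_i(\varpi)=y_i-x_i^T\hat\beta(\varpi)$ for the reserved cases, let $\hat\varpi$ maximize

$$\hat Q(\varpi)=\frac1m\sum_{i=1}^m\exp\left[-\tfrac12\{e_{2i-1}(\varpi)-e_{2i}(\varpi)\}^2\right]$$

over $\mathcal W_J=\{\varpi:\mathbf 1^T\varpi=1,\ \|\varpi\|_1\le J\}$. Report $\hat\beta^{[J]}=\hat\beta(\hat\varpi)$.

All the high-dimensional problems are convex. Step III is nonconvex, but its dimension does not grow with $n$.

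**THEOREM 2.** *Under A1–A3, for each fixed $J$, $L(\hat\beta^{[J]})$ converges in probability to a constant $r_J$. Moreover, $r_J\downarrow v_*$ as $J\to\infty$.*

## 4 Conclusions

Under A1–A3, signed averaging removes the whole gap between the convex programs (2.3) and Bayes AMP, and goes no further.

The limits are taken first in $n$ and then in $J$. We give no bound on the number of fits or the size of the weights, and analytic extrapolation can require large weights. The results concern smoothed composite losses and make no claim about averages of unsmoothed single-quantile fits. Finite-sample bounds and non-Gaussian designs remain open.

## Supporting Information

### S1 States and their kernel

In case U we set $B=0$ and allow only $\eta(z)=z$ below. Given $v,t>0$, functions $g,h$ inside expectations are evaluated at $\varepsilon+\sqrt vZ$, and functions $\eta$ at $B+\sqrt tZ$. Call $g$ *normalized* if $Eg=0$ and $Eg'=1$. The normalization of $h$ is $(h-Eh)/Eh'$. Put

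$$\mathsf T(g)=\kappa Eg^2,\quad \mathsf T_1(g)=\kappa Eg'^2,\quad \mathsf V(\eta)=E(\eta-B)^2,\quad \mathsf V_1(\eta)=E\eta'^2,$$

and let $\mathsf H_sh(z)=Eh(z+\sqrt sZ)$.

We use the following facts (Guo et al., 2011). For any real random variable $W$ and $s>0$, let $M=\operatorname{Var}(W\mid W+\sqrt sZ)$. Then $s\mapsto EM$ is smooth with derivative $EM^2/s^2$, and the posterior mean has derivative $M/s$ in the observation.

Let $g_v=-f_v'/\{I(v)f_v\}$. Let $\eta_t$ be the posterior mean of $B$ in case P and the identity in case U. These facts, together with $E(\varepsilon\mid\varepsilon+\sqrt vZ=z)=z+vf_v'(z)/f_v(z)$, show that $g_v$ is normalized, that $T$ and $V$ are smooth, and that

$$\mathsf T(g_v)=T(v),\quad \mathsf T_1(g_v)=T'(v)>0,\quad \mathsf V(\eta_t)=V(t),\quad \mathsf V_1(\eta_t)=V'(t)>0.\tag{S1}$$

For bounded Lipschitz $h$ with $Eh'=1$, and Lipschitz $\eta$, integration by parts and orthogonality give

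$$\mathsf T(h)=T(v)+\kappa E(h-g_v)^2,\qquad \mathsf V(\eta)=V(t)+E(\eta-\eta_t)^2.\tag{S2}$$

A *state* is a quadruple $\sigma=(v,t,g,\eta)$, with $g$ bounded, Lipschitz and normalized and $\eta$ Lipschitz, such that

$$\mathsf T(g)\le t,\qquad \mathsf V(\eta)\le v,\qquad \mathsf T_1(g)\mathsf V_1(\eta)<1.\tag{S3}$$

The last inequality is the replicon stability condition of the AMP literature; see Vilucchio et al. (2025) for its use with nonconvex losses. Write $\lambda=\kappa E\eta'$. A state is

- *exact* if the first two inequalities in (S3) are equalities;
- *strict* if both are strict;
- *convex* if $g,\eta$ are smooth, $g'>0$, $\lambda\sup g'<1$, and, in case P, $0<\inf\eta'\le\sup\eta'<1$.

For two states $\sigma,\tilde\sigma$ define

$$C(u)=\kappa E\,g(\varepsilon+G)\tilde g(\varepsilon+\tilde G),\qquad D(s)=E\{\eta(B+H)-B\}\{\tilde\eta(B+\tilde H)-B\}.$$

Here $(G,\tilde G)$ is centered Gaussian with variances $v,\tilde v$ and covariance $u$. The pair $(H,\tilde H)$ is centered Gaussian with variances $t,\tilde t$ and covariance $s$. Both are independent of $(\varepsilon,B)$.

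**LEMMA 1.**

*(a) $D\circ C$ is a contraction of $[-\sqrt{v\tilde v},\sqrt{v\tilde v}]$. Its fixed point $R(\sigma,\tilde\sigma)$ defines a positive semidefinite kernel on states. For exact states, $R(\sigma,\sigma)=v$.*

*(b) Each convex state $\sigma$ has an associated exact convex state $\sigma^\circ$, obtained by Gaussian smoothing of $g$ and $\eta$, such that $R(\sigma^\circ,\tilde\sigma^\circ)=R(\sigma,\tilde\sigma)$.*

*Proof.* (a) By Cauchy–Schwarz, $|C|\le\sqrt{t\tilde t}$ and $|D|\le\sqrt{v\tilde v}$. Gaussian differentiation gives $C'=\kappa Eg'\tilde g'$ and $D'=E\eta'\tilde\eta'$. Cauchy–Schwarz and (S3) then give the contraction property. For an exact state, $C(v)=t$ and $D(t)=v$.

Take states $\sigma_1,\dots,\sigma_J$ and a matrix $M\succeq0$ with $M_{jj}\le v_j$. If $G\sim\mathcal N(0,M)$, then $(C_{jl}(M_{jl}))$ is the Gram matrix of the variables $\sqrt\kappa\,(\mathsf H_{v_j-M_{jj}}g_j)(\varepsilon+G_j)$. Its diagonal entries are at most $t_j$. The same argument applies to $D$. Iterating from $M=0$ proves positive semidefiniteness.

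(b) Put $v^\circ=R(\sigma,\sigma)\in[0,v]$ and $t^\circ=C(v^\circ)\in[0,t]$. Let $g^\circ=\mathsf H_{v-v^\circ}g$ and $\eta^\circ=\mathsf H_{t-t^\circ}\eta$. Then $\mathsf T(g^\circ)=t^\circ$ and $\mathsf V(\eta^\circ)=v^\circ$. Both are positive, because $g^\circ,\eta^\circ$ are strictly increasing and $\varepsilon$ is nondegenerate.

Smoothing preserves normalization, $\lambda$ and the derivative bounds, and it does not increase $\mathsf T_1$ or $\mathsf V_1$. The maps $C,D$ of two smoothed states are restrictions of the original maps, so the fixed point is unchanged. ∎

### S2 Limits of convex programs

Write $\psi(u;b)=\sum_k\psi_k(u-b_k)$. An exact state *represents* a program if there are $b\in\mathbb R^K$ and $\gamma>0$ such that, with $r(z)=z-\lambda g(z)$,

$$\eta=\operatorname{prox}_{\gamma\mathscr P},\qquad \kappa g(z)=\gamma\psi(r(z);b),\qquad E\psi_k(r-b_k)=0\quad(k\le K).\tag{S4}$$

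**LEMMA 2.** *Every exact convex state represents a program with $K=1$. Every program is represented by an exact state with $v\ge v_*$.*

*Proof.* For the first claim take $b=0$, $\gamma=\kappa$, $\psi_1=g\circ r^{-1}$ and $\mathscr P'(u)=\{\eta^{-1}(u)-u\}/\kappa$.

For the second, fix $v,c\ge0$ and let $z=\varepsilon+\sqrt vZ$. Define $r(z)$ by $r+c\psi(r;b)=z$, and put

$$e(z;b)=\min_u\Big\{\frac{(z-u)^2}{2c}+\sum_k\rho_k(u-b_k)\Big\},$$

with $u=z$ when $c=0$. This differs from $\sum_k\rho_k(z-b_k)$ by a bounded amount. The function $b\mapsto E\{e(z;b)-e(z;0)\}$ is finite, strictly convex and coercive, and it is jointly continuous in $(b,v,c)$. Its minimizer $b(v,c)$ is therefore continuous, and it solves the last equations in (S4). We use this $b$ from now on.

*Case P.* Let $\mu$ be the strong convexity constant of $\mathscr P$ and $u_0$ its minimizer. Define

$$A=E\,\partial_z\psi(r(z);b)>0,\quad g=\psi(r;b)/A,\quad \gamma=\kappa/A,\quad t=\mathsf T(g)>0,\quad \eta=\operatorname{prox}_{\gamma\mathscr P}.$$

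Consider the continuous map $(v,c)\mapsto(\mathsf V(\eta),\gamma E\eta')$. Since $\eta$ is nondecreasing and $(1+\gamma\mu)^{-1}$-Lipschitz, the second coordinate lies in $[0,1/\mu]$. Also

$$|\eta(B+\sqrt tZ)-B|\le|B-u_0|+\frac{\sup|\psi|}{\mu\sqrt\kappa}|Z|,$$

so the first coordinate is at most a constant $v_1>v_*$. By (S1) and (S2), it is at least $v_*$ whenever $v\ge v_*$. Brouwer's theorem gives a fixed point in $[v_*,v_1]\times[0,1/\mu]$. There $v>0$, because $\eta$ is nonconstant, and $\lambda g=c\psi(r;b)$. Thus (S4) holds.

*Case U.* Let $\phi(z)=z-r(z)=c\psi(r(z);b)$, which is increasing and 1-Lipschitz. It suffices to solve

$$E\phi^2=\kappa v,\qquad E\phi'=\kappa,\tag{S5}$$

with $v\ge v_*$ and $v>0$. We may then take $g=\phi/\kappa$, $\gamma=c$ and $t=v$.

Let $\tilde z$ be an independent copy of $z$. Along any sequence of pairs $(v,c)$,

$$E\phi^2/c^2\to0\quad\Longrightarrow\quad \phi(z)-\phi(\tilde z)=z-\tilde z+o_p(1).\tag{S6}$$

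Indeed, the variables $\psi_k(r-b_k)$ are centered and increasing in $z$, hence nonnegatively correlated. If their sum tends to zero in $L^2$, then $r-b_1$ tends in probability to the zero of $\psi_1$, which gives (S6).

Let $v$ range over a compact subset of $(0,\infty)$. Then $E\phi^2-\kappa v$ is negative for all small $c$. It is positive for all large $c$, since otherwise (S6) and Fatou's lemma would give $\kappa\ge1$. By the continuation theorem of Browder (1960), the set $\mathcal Z=\{(v,c):E\phi^2=\kappa v\}$ contains, over any compact interval of positive $v$, a connected subset reaching both ends. It remains to compare $E\phi'$ with $\kappa$ at those ends.

As $v\to\infty$ on $\mathcal Z$, the ratio $c/\sqrt v$ stays bounded. Otherwise (S6), divided by $\sqrt v$, would again give $\kappa\ge1$. Along subsequences, $\phi(\sqrt v\,\cdot)/\sqrt v$ therefore converges locally uniformly and boundedly to a nondecreasing 1-Lipschitz function $\chi$. It satisfies $E\chi(Z)=0$ and $E\chi(Z)^2=\kappa$. Stein's identity gives

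$$E\phi'\to EZ\chi(Z)=\kappa+\operatorname{Cov}\{Z-\chi(Z),\chi(Z)\}>\kappa,$$

because both functions in the covariance are nondecreasing and nonconstant.

If $v_*>0$, then at $v=v_*$ on $\mathcal Z$ we have $E\phi'\le\{I(v_*)\kappa v_*\}^{1/2}=\kappa$. If $v_*=0$, let $v\to0$ on $\mathcal Z$. Then $c\to0$, since otherwise (S6) would make $\varepsilon$ degenerate, and hence $E\phi'\to0$. Connectedness now yields (S5).

In both cases $\lambda g'=c\psi'/(1+c\psi')$ and $0\le\eta'\le1$. Hence $\mathsf T_1(g)\mathsf V_1(\eta)\le\lambda\sup g'<1$, so the quadruple is a state. ∎

We next reduce the design to a common form. Condition on the $\delta_i$ and let $N$ be the number of complete cases used, so that $d/N\to\kappa$. In case U, equivariance lets us take $\Sigma=I_d$, $\beta^*=0$, and $\Gamma$ as in case P. In both cases the complete-case design is then $(U/\sqrt d,X)$. The entries of $X$ are i.i.d. $\mathcal N(0,1/d)$. The rows of $U$ are i.i.d. with density proportional to $\pi(u)e^{-\|u\|^2/2}$, and $U,X,\varepsilon,\beta^*$ are independent.

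The next proof follows the method of Donoho & Montanari (2016). Contraction equations for pairs of estimators also appear in Koriyama et al. (2024).

**LEMMA 3.** *Let the states $\sigma_1,\dots,\sigma_J$ represent $J$ programs.*

*(a) $\langle\hat\beta_j-\beta^*,\hat\beta_l-\beta^*\rangle/d\to R(\sigma_j,\sigma_l)$ in probability. The first $q$ coordinates of $\hat\beta_j-\beta^*$ are $o_p(\sqrt d)$.*

*(b) Fix a program with differentiable penalty. There is a constant $M$ with the following property for all small $\zeta$. If another program with the same $K$ has scores uniformly within $\zeta$ and penalty derivative within $\zeta(1+|\cdot|)$, then the two estimators are within $M\zeta\sqrt d$ with probability tending to one.*

*Proof.* On the last $d-q$ coordinates, run

$$z_j^s=\varepsilon+X(\beta^*-\beta_j^s)+\lambda_jg_j(z_j^{s-1}),\qquad \beta_j^{s+1}=\eta_j\{\beta_j^s+\kappa X^Tg_j(z_j^s)\}.$$

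Omit the term involving $z_j^{-1}$, and take the vectors $\beta_j^0-\beta^*$ nonrandom and orthogonal, with squared lengths $dv_j$. Keep the first $q$ coordinates at their true values.

We use state evolution for Gaussian matrices and uniformly Lipschitz updates (Berthier et al., 2020; Gerbelot & Berthier, 2023, for matrix iterates). It is applied conditionally on $\varepsilon$ and $\beta^*$. No moment of $\varepsilon$ is needed because each $g_j$ is bounded. For fixed $s,s'$, it states that

$$\frac{\langle\beta_j^s-\beta^*,\beta_l^{s'}-\beta^*\rangle}{d}\quad\text{and}\quad\frac{\langle z_j^s-\varepsilon,z_l^{s'}-\varepsilon\rangle}{N}$$

converge in probability to a common constant $R_{jl}^{s,s'}$. These constants satisfy

$$R_{jj}^{s,s}=v_j,\qquad R_{jl}^{s+1,s'+1}=D_{jl}\{C_{jl}(R_{jl}^{s,s'})\}.$$

It also states that the empirical law of $z_j^s$ converges weakly, in probability, to the law of $\varepsilon+\sqrt{v_j}Z$.

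By Lemma 1, $R_{jl}^{s,s}\to R(\sigma_j,\sigma_l)$ and $R_{jj}^{s,s+1}\to v_j$. Call a quantity *negligible* if it vanishes in probability as $n\to\infty$ and then $s\to\infty$. Dropping $j$, we find that $\|\beta^{s+1}-\beta^s\|/\sqrt d$ and $\|z^{s+1}-z^s\|/\sqrt N$ are negligible. Give $(b,\beta)$ the norm $(\|b\|^2+\|\beta\|^2/d)^{1/2}$, and take $b$ from (S4).

*Approximate stationarity.* The residual vector at $\beta^{s+1}$ is $r(z^s)+z^{s+1}-z^s$. By (S4),

$$X^T\psi(r(z^s);b)+(\beta^s-\beta^{s+1})/\gamma\in\partial\mathscr P(\beta^{s+1})$$

on the last $d-q$ coordinates. The scores are Lipschitz and $\|X\|=O_p(1)$, so these coordinates contribute negligibly to a subgradient of $\mathcal S/N$ in the dual norm. The derivatives in $b_k$ are negligible by the last equations in (S4).

The first $q$ coordinates contribute $N^{-1}U^T\psi+o_p(1)$, with $\psi$ evaluated at the residuals. This is negligible because $U$ is independent of the residuals and the scores are bounded with negligible average. Thus $\mathcal S/N$ has a negligible subgradient at $(b,\beta^{s+1})$.

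*Curvature.* Let $\mathbb X=(\mathbf 1,U,\sqrt dX)$. With probability tending to one, $\|\mathbb X\|\le C\sqrt N$. Fix a small $\alpha>0$. Tightness of the limiting law of $z^{s+1}$, boundedness of $g$ and Chebyshev's inequality give a constant $M_0$, independent of $s$, with the following property. With probability tending to one, at every point within distance 2 of $(b,\beta^{s+1})$, at least $(1-\alpha)N$ observations have all $K$ loss arguments in $[-M_0,M_0]$. On that interval every $\psi_k'$ is bounded below.

In case P, the penalty gives curvature in $\beta$. Together with these observations and the bound on $\|\mathbb X\|$, it gives curvature in $(b,\beta)$.

In case U, we show that every submatrix of $\mathbb X$ with at least $(1-\alpha)N$ rows has least singular value at least $c\sqrt N$. For a fixed set of rows, project out the first $q+1$ columns. Since $\kappa<1$, the remaining Gaussian block satisfies such a bound except with probability $e^{-c'N}$. For small $\alpha$, a union bound covers all sets of rows. The first $q+1$ columns satisfy such a bound by the law of large numbers and uniform integrability. The two bounds and $\|\mathbb X\|\le C\sqrt N$ give the claim.

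In either case, $\mathcal S/N$ is strongly convex on the ball, with a constant independent of $s$ and with probability tending to one. Its global minimizer is therefore unique and at negligible distance from $(b,\beta^{s+1})$. This proves (a).

It also gives strong convexity on the unit ball around the minimizer. In (b), the difference of the two normalized objectives is $O(\zeta)$-Lipschitz on that ball, and the conclusion follows. ∎

### S3 Proofs of Theorem 1(a) and Proposition 1

Lemmas 2 and 3 give convergence to $R$, with representing states satisfying $v_j\ge v_*$. If $v_*=0$, nothing remains to be proved.

Otherwise, suppose that $M\succeq v_*\mathbf 1\mathbf 1^T$ has diagonal $(v_j)$. Write a $\mathcal N(0,M)$ vector as $\sqrt{v_*}Z\mathbf 1+G'$, with $G'$ independent of $Z$. For $\mathbf 1^T\varpi=1$, put

$$h(z)=E\sum_j\varpi_jg_j(z+G_j').$$

Then $Eh'=1$ at variance $v_*$. With $S=(C_{jl}(M_{jl}))$, Jensen's inequality and (S2) give

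$$\varpi^TS\varpi\ge\mathsf T(h)=t_*+\kappa E(h-g_{v_*})^2.\tag{S7}$$

Hence $S\succeq t_*\mathbf 1\mathbf 1^T$, and its diagonal is $(t_j)$. Write a $\mathcal N(0,S)$ vector as $\sqrt{t_*}Z\mathbf 1+H'$, and put $\bar\eta(z)=E\sum_j\varpi_j\eta_j(z+H'_j)$. With $M^+=(D_{jl}(S_{jl}))$, the same argument gives

$$\varpi^TM^+\varpi\ge\mathsf V(\bar\eta)=v_*+E(\bar\eta-\eta_{t_*})^2.\tag{S8}$$

Thus $M^+\succeq v_*\mathbf 1\mathbf 1^T$, again with diagonal $(v_j)$. Start from $v_*\mathbf 1\mathbf 1^T+\operatorname{diag}(v_j-v_*)$ and iterate. By Lemma 1 the iterates converge to $R$, which proves Theorem 1(a).

For Proposition 1 take $M=M^+=R$. If $\varpi\ge0$, then $h$ is nondecreasing and $\bar\eta$ is 1-Lipschitz. Both classes of functions are closed in the relevant $L^2$ spaces.

In case U, $S=R$ and $t_*=v_*$. By hypothesis $g_{v_*}$ is not nondecreasing, so the last term of (S7) has a positive lower bound. In case P, $\eta_{t_*}'-1$ is $t_*$ times the second derivative of the log density of $B+\sqrt{t_*}Z$. Hence $\eta_{t_*}$ is not 1-Lipschitz, and the last term of (S8) has a positive lower bound. ∎

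### S4 A stable path to the benchmark

The optimal functions $g_v,\eta_t$ need not satisfy the last inequality in (S3) at intermediate values of $v$. We must therefore control the functions and their derivatives together.

Let $\mathcal F$ be the set of positive triples $(v,t,a)$ for which some smooth $g$, normalized at $v$, has $\mathsf T(g)<t$ and $\mathsf T_1(g)<a$. Let $\mathcal G$ be the set of positive triples $(t,v,a)$ for which some allowed smooth $\eta$ has $\mathsf V(\eta)<v$ and $\mathsf V_1(\eta)<a$ at variance $t$. We call such functions *witnesses*.

Multiplication by a widening smooth cutoff approximates a witness and its derivative in $L^2$. So a witness for $\mathcal F$ may be taken to be the normalization of a $C_c^\infty$ function. In case P, a witness for $\mathcal G$ may be taken in $C_c^\infty$.

**LEMMA 4.** *Suppose that $(v_1,t_1,a)\in\mathcal F$, $0<v_0<v_1$ and $t_0=t_1-a(v_1-v_0)$. If the closed segment from $(v_0,t_0)$ to $(v_1,t_1)$ lies strictly above the graph of $T$, then $(v_0,t_0,a)\in\mathcal F$. The same holds for $\mathcal G$ and $V$, with $v$ and $t$ exchanged.*

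*Proof.* The set $\{(t,a'):(v_0,t,a')\in\mathcal F\}$ is nonempty, open, convex and closed under increasing either coordinate. Suppose that it omits $(t_0,a)$. By separation, there are $\mu_0,\mu_1\ge0$, not both zero, with

$$\mu_0\mathsf T(g)+\mu_1\mathsf T_1(g)\ge\mu_0t_0+\mu_1a\tag{S9}$$

for every bounded, smooth, Lipschitz $g$ normalized at $v_0$.

Let $h$ be such a function normalized at $v_0+s$. Then $g=\mathsf H_sh$ is normalized at $v_0$. Bessel's inequality for the orthonormal pair $1,Z$ gives $g^2+sg'^2\le\mathsf H_s(h^2)$. Together with Jensen's inequality, this yields

$$\mathsf T(g)+s\mathsf T_1(g)\le\mathsf T(h),\qquad \mathsf T_1(g)\le\mathsf T_1(h).\tag{S10}$$

Put $s_1=v_1-v_0$. If $\mu_1\ge\mu_0s_1$, take $s=s_1$ and let $h$ be a witness for $(v_1,t_1,a)$. By (S10), the left side of (S9) is at most

$$\mu_0\mathsf T(h)+(\mu_1-\mu_0s_1)\mathsf T_1(h)<\mu_0t_1+(\mu_1-\mu_0s_1)a=\mu_0t_0+\mu_1a,$$

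a contradiction.

Otherwise take $s=\mu_1/\mu_0<s_1$. Since $T(v_0+s)<t_0+as$, a normalized cutoff of $g_{v_0+s}$ gives $h$ with $\mathsf T(h)<t_0+as$. Again (S10) contradicts (S9).

For $\mathcal G$ in case P, apply Bessel's inequality to $h-B$ conditionally on $B$ and repeat the argument. In case U, $\mathcal G=\{(t,v,a):t<v,\ a>1\}$ and the claim is immediate. ∎

**LEMMA 5.** *For every $\bar v>v_*$, there are strict states $\sigma_\theta=(v(\theta),t(\theta),g^\theta,\eta^\theta)$, $\theta\in[0,1]$, with the following properties.*

*(i) $v(1)=\bar v$, and $\sigma_\theta$ is convex for all small $\theta$.*

*(ii) The functions $g^\theta,\eta^\theta$ lie in fixed finite-dimensional spaces. Their coefficients, and $v(\theta),t(\theta)$, are real analytic on a neighborhood of $[0,1]$. Each $\eta^\theta$ is a linear function plus a bounded one.*

*Proof. Step 1: a convex starting point.* Take $\alpha=1$ in case U and $0<\alpha<\min(1,1/\kappa)$ in case P. Choose $\kappa'\in(\kappa,1/\alpha)$. Let $\eta^0(z)=\alpha z$ and $t=\kappa'v$, and let $g^0$ be the normalization of $\tanh\{z/(M\sqrt v)\}$.

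As $v\to\infty$ and then $M\to\infty$, we have $\mathsf T(g^0)/v\to\kappa$ and $\sup(g^0)'\to1$. Also $\mathsf V(\eta^0)=\alpha^2t+(1-\alpha)^2EB^2$. So for a fixed large $M$ and every large $v$, this is a strict convex state. By (S2), $V(T(v))<v$ for all large $v$, and thus $v_*<\infty$.

Fix such a state, with coordinates $(v_0,t_0)$ and $v_0>\bar v$. Choose $a_0$ with $\mathsf T_1(g^0)<a_0<1/\mathsf V_1(\eta^0)$.

*Step 2: a reflected path.* Call $(v,t,a)$ *feasible* if $(v,t,a)\in\mathcal F$ and $(t,v,1/a)\in\mathcal G$. The triple $(v_0,t_0,a_0)$ is feasible.

By (2.2), we can choose $\zeta>0$ such that $(1+\zeta)V\{(1+\zeta)T(v)\}<v$ on $[\bar v,v_0]$. Consider the compact region

$$\mathcal D=\{(v,t):\bar v\le v\le v_0,\ (1+\zeta)T(v)\le t\le t_0,\ (1+\zeta)V(t)\le v\}.$$

Its two walls, $t=(1+\zeta)T(v)$ and $v=(1+\zeta)V(t)$, are disjoint. For small $\zeta$, the point $(v_0,t_0)$ lies in $\mathcal D$ and on neither wall.

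From this point, with $a=a_0$, move in direction $-(1,a)$ until a wall or the line $v=\bar v$ is reached. Lemma 4 shows that feasibility is preserved along the segment. At a wall, change the slope as follows and continue.

- On arrival at the first wall, $a\ge(1+\zeta)T'(v)$. Decrease $a$ continuously to $(1+\zeta/2)T'(v)$. Membership in $\mathcal F$ persists by (S1). Membership in $\mathcal G$ persists because $1/a$ increases.
- On arrival at the second wall, $1/a\ge(1+\zeta)V'(t)$. Decrease $1/a$ continuously to $(1+\zeta/2)V'(t)$. Feasibility persists by the symmetric argument.

After either change, the path leaves the wall. The functions $\log T'$ and $\log V'$ are uniformly continuous on the relevant compact intervals, and the walls are a positive distance apart. Hence the distance between consecutive reflections is bounded below. Since $v+t$ decreases by at least the distance traveled, the path reaches $v=\bar v$ after finitely many reflections. This gives a continuous path of feasible triples, which we index by $\theta\in[0,1]$.

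*Step 3: analytic witnesses.* A witness at one value of $\theta$ remains a witness nearby, after renormalization in the case of $g$. Cover $[0,1]$ by finitely many such neighborhoods. Use $g^0,\eta^0$ near zero and cutoff witnesses elsewhere, keeping $\eta$ equal to the identity in case U.

The four functionals are convex, so a partition of unity combines these witnesses into a continuous path of strict states. On this path, $g^\theta$ is the normalization of a linear combination of $g^0$ and finitely many $C_c^\infty$ functions. Likewise, $\eta^\theta$ is a linear combination of $\eta^0$ and finitely many $C_c^\infty$ functions.

Approximate the coefficients, $v(\theta)$ and $t(\theta)$ uniformly by polynomials with the same endpoint values. The strict inequalities persist. The normalizing constants are analytic, since Gaussian expectations of bounded functions are analytic in a positive variance.

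Finally, $(g^0)'$ is bounded below on the supports of the added functions, and their coefficients vanish at $\theta=0$. So $(g^\theta)'>0$ for all small $\theta$. The other conditions for convexity persist by continuity. ∎

### S5 Proof of Theorem 1(b)

*Analytic continuation.* Apply Lemma 5 with $\bar v=v_*+\zeta/2$, and write $R(\theta,\theta')=R(\sigma_\theta,\sigma_{\theta'})$.

The integral of a function of at most quadratic growth against a centered Gaussian law is real analytic on positive definite covariance matrices. By Lemma 5(ii), $C$ and $D$ are therefore jointly analytic in $\theta,\theta'$ and their argument, in the interior of their domains. Because the states are strict, $C$ and $D$ take values in those interiors. Since $|(D\circ C)'|<1$, the analytic implicit function theorem shows that $R$ is real analytic on a neighborhood of $[0,1]^2$.

By Lemma 1, there are vectors $\xi_\theta$ in a Hilbert space with $\langle\xi_\theta,\xi_{\theta'}\rangle=R(\theta,\theta')$. Smoothness of the kernel makes this curve infinitely differentiable in norm. Analyticity gives

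$$\|\xi_\theta^{(k)}\|^2=\partial_1^k\partial_2^kR(\theta,\theta)\le M^{2k+2}(k!)^2$$

uniformly on $[0,1]$. Hence $\theta\mapsto\langle w,\xi_\theta\rangle$ is real analytic for every vector $w$.

Choose $\theta_0>0$ so that $\sigma_\theta$ is convex on $[0,\theta_0]$. If $w$ is orthogonal to $\xi_\theta-\xi_0$ for all $\theta\le\theta_0$, the identity theorem shows that it is orthogonal to $\xi_1-\xi_0$. Thus $\xi_1$ belongs to the closed affine hull of $\{\xi_\theta:\theta\le\theta_0\}$. Since $\|\xi_1\|^2\le\bar v$, there are $\theta_1,\dots,\theta_J\le\theta_0$ and real weights summing to one such that

$$\sum_{j,l}\varpi_j\varpi_lR(\theta_j,\theta_l)<v_*+\zeta.\tag{S11}$$

By Lemma 1(b), we may replace these states by exact convex states. By Lemma 2, those represent programs with $K=1$. By Lemma 3(a), the left side of (S11) is the limiting loss of their signed average.

*Passage to the dictionary.* The weights are now fixed. It suffices to approximate each of the $J$ estimators, arbitrarily closely in $\|\cdot\|/\sqrt d$, by a dictionary estimator.

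Its score is bounded, continuous and increasing. It can therefore be approximated uniformly by

$$\tilde\psi(u)=\sum_{k=1}^K\omega_k\Phi\{(u-a_k)/h\}-\omega_0,\qquad\omega_k>0,$$

where $\Phi$ is the standard normal distribution function. By Lemma 3(b), using $\tilde\psi$ as a single score changes the estimator arbitrarily little.

Take a state representing this new program, with intercept $b$ and residual map $r$. Define

$$\tau_k=1-E\Phi\{(r-b-a_k)/h\}\in(0,1).$$

Equation (S4) gives $\sum_k\omega_k(1-\tau_k)=\omega_0$. The smoothed CQR scores of (2.4) are $\psi_k(u)=\omega_k\{\Phi(u/h)-1+\tau_k\}$. With $b_k=b+a_k$, they satisfy (S4) for the same state. By Lemma 3(a), the two estimators differ by $o_p(\sqrt d)$.

Finally, perturb $\omega_k,\tau_k,h$ to rational values, which changes the scores uniformly little. In case P, $\mathscr P'$ is a linear function plus a bounded one, and its derivative is bounded away from zero. It can therefore be approximated by a dictionary penalty derivative within any positive multiple of $1+|\cdot|$. Lemma 3(b) completes the proof. ∎

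### S6 Proof of Theorem 2

Reserving $o(n)$ cases does not change $\kappa$. Condition on the training data and $\beta^*$, and let $x$ be the covariate of a new complete case. By Lemma 3(a), the conditional law of $(x^T(\beta^*-\hat\beta_j))_{j\le J}$ converges in probability to $\mathcal N(0,R)$.

Let $\varphi$ be the characteristic function of $\varepsilon$. The identity $e^{-u^2/2}=Ee^{iuZ}$ and the law of large numbers give

$$\hat Q(\varpi)\to Q(\varpi^TR\varpi),\qquad Q(r)=E\{|\varphi(Z)|^2e^{-rZ^2}\},$$

in probability. The convergence is uniform on the compact set $\mathcal W_J$, because $\hat Q$ has an $O_p(1)$ Lipschitz constant there. Since $Q$ is continuous and strictly decreasing,

$$L(\hat\beta^{[J]})\to r_J=\min_{\varpi\in\mathcal W_J}\varpi^TR\varpi.$$

The sequence $r_J$ is nonincreasing. It is at least $v_*$ by Theorem 1(a), and it tends to $v_*$ by Theorem 1(b). ∎

### S7 Proofs of Proposition 2 and Corollary 1

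We use this special case of Theorems 1 and 2 of Barbier et al. (2019). Consider an i.i.d. Gaussian design and i.i.d. centered Gaussian coefficients, with limiting variance $s^2$ of the linear predictor. Let the error be a bounded variable plus an independent nondegenerate Gaussian, and let $I_1$ be the corresponding version of $I$. For all but countably many aspect ratios $\kappa_1$, the lower limit of the Bayes prediction risk is at least some solution $v>0$ of

$$vI_1(v)=\kappa_1(1-v/s^2).\tag{S12}$$

Suppose that Proposition 2 fails for some $r<v_*$. Whiten the design and give $\beta^*$ an isotropic Gaussian prior. Project the estimator onto a ball of radius $O(\sqrt d)$ that contains $\beta^*$ with probability tending to one. The loss is then uniformly integrable, so the Bayes risk has upper limit at most $r$, for every fixed prior variance.

For any $\zeta>0$, we can write $f=(1-\zeta)f^{(1)}+\zeta f^{(2)}$ with both components densities. Here $f^{(1)}$ is the normalized restriction of $f$ to a large interval, convolved with a narrow Gaussian. The required inequality $(1-\zeta)f^{(1)}\le f$ follows from continuity and positivity near that interval, and from the lower bound on $f$ away from it.

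Reveal the $q$ index coefficients, the mixture labels, and all errors drawn from $f^{(2)}$. This cannot increase the Bayes risk, and the incomplete cases carry no further information. The revealed errors determine the coefficient vector along about $\zeta N$ directions. On the orthogonal complement we obtain the model of (S12), with errors from $f^{(1)}$ and aspect ratio $(\kappa-\zeta)/(1-\zeta)$. Adding an arbitrarily small proportion of observations avoids the exceptional ratios. Hence $r$ is at least a solution of (S12).

Now $1-vI(v)$ is the minimum mean squared error for estimating $Z$ from $Z+\varepsilon/\sqrt v$. Couple the two error laws so that they agree with probability $1-\zeta$, and clip the estimators of $Z$ at $\pm\zeta^{-1/4}$. This shows that $\sup_v|vI_1(v)-vI(v)|\to0$ as $\zeta\to0$.

The same representation gives $vI(v)\to1$ as $v\to\infty$. Finite Fisher information gives $vI(v)\to0$ as $v\to0$. So, as $\zeta\to0$, $\kappa_1\to\kappa$ and $s\to\infty$, all solutions of (S12) approach the unique solution $v_*$ of $vI(v)=\kappa$. This contradicts $r<v_*$ and proves Proposition 2.

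For Corollary 1, recall that Student laws are self-decomposable (Halgreen, 1979). For $v<v'$, the variable $\varepsilon/\sqrt v$ is therefore distributed as $\varepsilon/\sqrt{v'}$ plus an independent nondegenerate variable. Adding such a variable strictly decreases the finite Fisher information of a smooth positive density. Indeed, equality would make the score periodic, which is impossible for an integrable density.

Hence $vI(v)$, the Fisher information of $Z+\varepsilon/\sqrt v$, is strictly increasing, and Proposition 2 applies. The variable $\varepsilon+\sqrt{v_*}Z$ has no exponential moment, so its density is not log-concave and Proposition 1 applies. Theorem 1(b) holds uniformly in $\beta^*$ by equivariance. ∎
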